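# How little does a liar need to lie? Sparse and brief consensus control under smooth bounded confidence

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much lying is needed to bring a bounded confidence population to consensus in the model of Glendinning, Gomes and Wolfram. Throughout, there is no noise, and the interaction function is non-increasing and continuously differentiable, with confidence radius $R$. We prove that, for every population size and in every dimension, changing the initial opinions of at most $q-1$ agents makes the uncontrolled dynamics reach consensus. Here $q$ is the largest number of $R$-separated points in the compact convex opinion space. On an interval of length $L$ the bound is $\lfloor L/R\rfloor$, and it is optimal. If the opinions lie away from the boundary and their spacing is small compared with the liar's weight, the liar can cause a consensus by lying briefly to at most $2(q-1)$ people. In the one-dimensional kinetic model, with connected initial support and an interior goal opinion, we also control the location of the consensus: if the truth alone would convince a single agent, then an arbitrarily short total time of private lying convinces everyone. An example shows that this fails when the lies must be public.

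## 1 Introduction

In the Hegselmann-Krause (HK) model [2], agents compromise only with those whose opinions lie within a distance $R$ of their own. A widely spread population typically breaks into clusters, and consensus control seeks to prevent this. Glendinning, Gomes and Wolfram [1] recently proposed a control from inside the population. One agent, the liar, holds a fixed opinion $x_d$ but may show a different opinion to each listener. They compute instantaneous controls under several penalties on lying. They also raise two further problems: a liar who may lie to only a limited number of people, and liars who must say the same thing to everyone.

Behind these problems is the question of how much lying consensus really requires. One might expect that each cluster has to be carried to the goal, at a cost proportional to its size. We show that this is not so. For smooth kernels, a few well-placed truth-tellers make the population gather itself.

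Our main result, Theorem 3.5, is that every configuration can be turned into one that reaches consensus, with no further control, by changing a number of opinions that does not depend on the population size. Theorem 3.7 carries out such a change by lying, when the opinions are finely spaced. These two results do not prescribe the consensus point. Theorem 4.1 does so in the one-dimensional kinetic model: for connected initial support, if the truth convinces anybody, the infimum of the lying time needed for consensus at $x_d$ is zero. Theorem 5.1 gives initial data of this kind for which public lies need a positive time.

Section 2 reviews earlier approaches. Section 3 treats the microscopic model, Section 4 the kinetic model and Section 5 public lies. Section 6 discusses the limits of the results.

## 2 Consensus control under bounded confidence

One established approach uses a leader who broadcasts a controlled opinion. Wongkaew, Caponigro and Borzì [3] and Dietrich, Martin and Jungers [4] show that a single leader can collect the agents and steer them to a target. Kurz [5] studies how strategic agents shorten the convergence time in discrete time. Other approaches apply a feedback on a small region of opinion space [6], modify the dynamics to preserve connectivity [7], or control the network [8]. For the liar, [1, Proposition 5.1] gives consensus when lying is cheap enough to reach the most distant agent. These consensus strategies keep acting while the population is being gathered, and so do not show that a negligible amount of control is enough.

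The closest earlier work concerns uncontrolled dynamics. For the indicator kernel, Blondel, Hendrickx and Tsitsiklis [9, Theorem 3] determine when one added agent of arbitrarily small weight can bridge two clusters and make them merge. The clusters must be at most $2R$ apart. Bridges also underlie the 'consensus strikes back' phenomenon of Lorenz [10], studied rigorously by Wedin [11], and they appear in simulations on networks [12]. We owe the idea of a bridge to these works.

The difficulty here is to join all clusters, at any distance and from any configuration, although the bridges may be unstable. We do this with a fixed point argument that never constructs the bridges. We also use the standard decay of the variance and of other convex functionals, see [9, 13, 14].

## 3 Microscopic model

Let the opinion space $\mathcal I\subset\mathbb R^n$ be compact and convex, with diameter $L$, and let $x_d\in\mathcal I$. Throughout the paper we assume that

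$$P\in C^1([0,\infty))\text{ is non-increasing},\quad P(0)=1,\quad P>0\text{ on }[0,R),\quad P=0\text{ on }[R,\infty).$$

This includes monotone smoothed kernels of the type used in [1, Section 5.2]. Write $\phi(z)=P(|z|)z$ and $G(z)=P(|z|)|z|^2$. Then $\phi$ is $C^1$ and $|\phi|\le R$. We denote its Lipschitz constant by $\Lambda$.

There are $N$ truth-tellers, with weights $m_i>0$ summing to one, and we put $m=\min_i m_i$. The liar has weight $\rho\in[0,1]$ and shows the opinion $y_i(t)\in\mathcal I$ to agent $i$:

$$\dot x_i=\sum_{j=1}^N m_j\,\phi(x_j-x_i)+\rho\,\phi(y_i-x_i).\tag{1}$$

Up to a change of time scale, $m_i=\rho=1/N$ is the microscopic model of [1], and $\rho=K/N$ describes $K$ liars acting together. The kinetic scaling of [1] keeps $\rho$ fixed. The set $\mathcal I$ is invariant under (1).

We call (1) with $y_i\equiv x_d$ the *truthful dynamics*. For $\rho=0$ it is the uncontrolled HK model. The population *reaches consensus* if all opinions converge uniformly to one point. Finally, we set

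$$q=\max\{\#A:\ A\subset\mathcal I,\ |a-a'|\ge R\text{ for all distinct }a,a'\in A\}.$$

For an interval, $q-1=\lfloor L/R\rfloor$.

### 3.1 Truthful dynamics

Let $f_t=\sum_i m_i\delta_{x_i(t)}$. Under the truthful dynamics every agent follows the same Lipschitz velocity field,

$$x\mapsto\int\phi(x'-x)\,f_t(dx')+\rho\,\phi(x_d-x).$$

Two agents who agree at one time therefore agree at all times.

This evolution makes sense for any probability measure $f$ on $\mathcal I$, whose agents are the points of its support. We denote it by $S_tf$, and by $S_t^0f$ when $\rho$ is replaced by $0$. By the usual Gronwall estimate [15], $S_tf$ is weakly continuous in $f$, and the associated flow map at time $t$ depends continuously on $f$ in the uniform norm. This subsection applies to all such $f$.

The functional $V(f)=\int|x-x_d|^2f(dx)$ satisfies $\frac{d}{dt}V(f_t)=-D(f_t)$, where

$$D(f)=\iint G(x'-x)\,f(dx)f(dx')+2\rho\int G(x_d-x)\,f(dx).$$

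In particular,

$$\int_0^\infty D(f_t)\,dt\le L^2.\tag{2}$$

For $z\ne z'$, define

$$Q(z,z')=-\frac{\langle\phi(z)-\phi(z'),\,z-z'\rangle}{|z-z'|^2}\in[-\Lambda,\Lambda].$$

Two agents with distinct opinions $a(t)$ and $a'(t)$ satisfy

$$\frac{d}{dt}\log|a-a'|=\int Q(x-a,x-a')\,f_t(dx)+\rho\,Q(x_d-a,x_d-a').\tag{3}$$

Our first estimate says that two nearby agents cannot be pulled apart quickly without dissipation.

**Proposition 3.1.** *There is $r_1\in(0,R)$ such that $Q(z,z')\le-3/4$ whenever $|z|,|z'|\le2r_1$. For every $\varepsilon>0$ there is $C_\varepsilon\ge r_1^{-2}$ such that*

$$Q(z,z')\le\varepsilon+C_\varepsilon\big(G(z)+G(z')\big)\qquad\text{whenever }0<|z-z'|\le r_1.\tag{4}$$

*If $P\in C^p$ for an integer $p\ge2$, then $C_\varepsilon=O(\varepsilon^{-1/(p-1)})$ as $\varepsilon\to0$.*

**Proof**: Let $\omega(r)=\sup_{s\ge r}|P'(s)|$ and assume $|z|\le|z'|$. The identity

$$\phi(z)-\phi(z')=P(|z'|)(z-z')+\big(P(|z|)-P(|z'|)\big)z$$

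gives $Q(z,z')\le-P(|z'|)+|z|\,\omega(|z|)$. Choose $r_1$ with $-P(2r_1)+2r_1\omega(0)\le-3/4$. This proves the first claim, and also (4) when $|z|\le r_1$. If $|z|\ge R$, then $Q=0$.

Since $\omega(r)\to0$ as $r\to R$, the number

$$A_\varepsilon=\sup_{0\le r<R}\frac{(R\,\omega(r)-\varepsilon)_+}{P(r)}$$

is finite. For $r_1<|z|<R$ we obtain $Q\le\varepsilon+A_\varepsilon G(z)/r_1^2$. We may therefore take $C_\varepsilon=(1+A_\varepsilon)/r_1^2$.

The Landau-Kolmogorov inequality on a half-line [16] states that $\|u'\|_\infty\le c_p\|u\|_\infty^{1-1/p}\|u^{(p)}\|_\infty^{1/p}$. Applied to $P$ on $[r,\infty)$, it gives $\omega(r)\le CP(r)^{1-1/p}$. Young's inequality then gives the bound on $A_\varepsilon$. $\blacksquare$

**Proposition 3.2.** *There is $\delta_0\in(0,r_1)$, depending only on $P$ and $L$, such that the truthful dynamics reach consensus whenever $\operatorname{diam}\operatorname{supp}f_0\le\delta_0$. The diameter is then $O(e^{-t/2})$. If $\rho>0$, the consensus point is either $x_d$ or at distance at least $R$ from $x_d$.*

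**Proof**: Take $\varepsilon=1/8$, and choose $\delta\le r_1$ with $2C_\varepsilon\delta\operatorname{Lip}(G)\le1/8$. While the diameter is at most $\delta$, equation (3) and Proposition 3.1 give

$$\frac{d}{dt}\log|a-a'|\le-\frac34+\varepsilon+2\rho C_\varepsilon\Big(\int G(x_d-x)f_t(dx)+\delta\operatorname{Lip}(G)\Big)\le-\frac12+C_\varepsilon D(f_t).$$

Set $\delta_0=\frac12\delta e^{-C_\varepsilon L^2}$. By (2), the diameter never reaches $\delta$ and is at most $\frac12\delta e^{-t/2}$.

The mean $c(t)$ satisfies $\dot c=\rho\phi(x_d-c)+O(e^{-t/2})$. Hence $\frac{d}{dt}|c-x_d|\le-\rho|\phi(x_d-c)|+O(e^{-t/2})$, so $\dot c$ is integrable. It follows that $c$ converges to a zero of $\rho\phi(x_d-\cdot)$. $\blacksquare$

### 3.2 The number of surviving opinions

An equilibrium has at most $q$ clusters. We need a version of this fact that holds at one fixed time for all initial data. Convergence to equilibrium does not provide it, since a trajectory may wait near one equilibrium for a very long time before moving to another.

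By compactness there is $R'<R$ such that any $q+1$ points of $\mathcal I$ include two at distance at most $R'$. Set

$$P_0=P(R')>0,\qquad\varepsilon=\frac{mP_0}{2},\qquad T=\frac1{mP_0}\Big(\frac{C_\varepsilon L^2}{m}+\log\frac{2Nr_1}{\delta_0}\Big).\tag{5}$$

**Proposition 3.3.** *For every truthful solution in $\mathcal I^N$, any $q+1$ agents include two whose opinions at time $T$ differ by at most $\delta_0/(2N)$.*

**Proof**: Fix $q+1$ agents and let $r(t)\le R'$ be the smallest distance between two of them. We may assume that $r(t)>0$ for all $t$. The function $\ell=\log\min(r,r_1)$ is locally Lipschitz, and we claim that almost everywhere

$$\dot\ell\le-mP_0+\frac{C_\varepsilon}{m}D(f_t).\tag{6}$$

At almost every time with $r\ge r_1$ we have $\dot\ell=0$. At such a time the closest pair alone gives $D\ge2m^2P_0r_1^2$, so the right-hand side of (6) is positive.

At almost every time with $r<r_1$ we have $\dot\ell=\frac{d}{dt}\log|x_i-x_j|$ for a closest pair $i,j$. In (3), these two agents contribute $-(m_i+m_j)P(r)\le-2mP_0$. Applying (4) to the other agents and to the liar gives

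$$\dot\ell\le-2mP_0+2\varepsilon+C_\varepsilon(D_i+D_j),\qquad D_i=\sum_l m_lG(x_l-x_i)+\rho\,G(x_d-x_i).$$

Since $m(D_i+D_j)\le D$, this proves (6). Integrating and using (2), we obtain

$$\min(r(T),r_1)\le r_1\exp\big(C_\varepsilon L^2/m-mP_0T\big)=\frac{\delta_0}{2N}<r_1.\qquad\blacksquare$$

### 3.3 Sparse perturbations

Give each agent $j\ge2$ a *parent* $\pi(j)<j$. Let $\Sigma$ be the closed set of vectors $s=(s_2,\dots,s_N)\in[0,1]^{N-1}$ with at most $q-1$ non-zero entries. We think of $s_j$ as the extent to which agent $j$ is moved toward its parent.

**Proposition 3.4.** *Let $x:\Sigma\to\mathcal I^N$ be continuous, with $x_j(s)=x_{\pi(j)}(s)$ whenever $s_j=1$. Then for some $s\in\Sigma$ the truthful solution starting from $x(s)$ has diameter less than $\delta_0$ at time $T$, and hence reaches consensus.*

**Proof**: Extend $x$ continuously to the cube $[0,1]^{N-1}$, using Tietze's theorem followed by projection onto the convex set $\mathcal I^N$. Let $x(T;s)$ be the truthful solution at time $T$ starting from $x(s)$, and define

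$$w_j(s)=\min_{i<j}|x_j(T;s)-x_i(T;s)|,\qquad j=2,\dots,N.$$

Put $\delta=\delta_0/(2N)$. Choose a continuous function $\chi:[0,\infty)\to[0,1]$ equal to $0$ on $[0,\delta]$ and to $1$ on $[2\delta,\infty)$. By Brouwer's theorem, the cube contains a point $s$ with

$$s_j=\chi(w_j(s))\qquad\text{for all }j.$$

If $w_j(s)>\delta$ for $q$ different indices, then these agents and agent $1$ are pairwise more than $\delta$ apart at time $T$. This contradicts Proposition 3.3. Hence $s\in\Sigma$.

Now suppose that $w_j(s)\ge2\delta$ for some $j$. Then $s_j=1$, so agent $j$ agrees with its parent at time $0$, and therefore at time $T$. This gives $w_j(s)=0$, a contradiction.

Thus at time $T$ every agent $j\ge2$ is within $2\delta$ of an agent with a smaller index. By induction, the diameter is at most $2(N-1)\delta<\delta_0$, and Proposition 3.2 applies. $\blacksquare$

We call a configuration *$h$-connected* if the graph joining opinions at distance at most $h$ is connected. Every configuration is $L$-connected. In one dimension the condition says that no gap between consecutive opinions exceeds $h$.

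**Theorem 3.5.** *Let $\rho\in[0,1]$, let $N$ and the weights be arbitrary, and let $x^0\in\mathcal I^N$ be $h$-connected. One can move at most $q-1$ of the initial opinions within $\mathcal I$, each by at most $(q-1)h$, so that the truthful dynamics reach consensus. In particular, this holds for the uncontrolled HK model.*

*The diameter is less than $\delta_0$ at the time $T$ in (5). For equal weights and $P\in C^p$ with $p\ge2$, we have $T=O(N^{2+1/(p-1)})$.*

**Proof**: Using a spanning tree, label the agents and choose parents so that $|x^0_j-x^0_{\pi(j)}|\le h$. Define recursively

$$x_1(s)=x_1^0,\qquad x_j(s)=(1-s_j)\,x_j^0+s_j\,x_{\pi(j)}(s).$$

This map satisfies the assumptions of Proposition 3.4, and only agents with $s_j>0$ move. The displacement of such an agent exceeds that of its parent by at most $h$, so no displacement exceeds $(q-1)h$. The bound on $T$ follows from (5) and Proposition 3.1. $\blacksquare$

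In one dimension the number of agents is optimal. For $P\in C^\infty$ and $L>2R$, so is the exponent in the resulting time $N^{2+o(1)}$.

**Proposition 3.6.** *Let $\rho=0$ and $\mathcal I=[-L/2,L/2]$. Take an even number $N\ge2q$ of agents of equal weight, half at each endpoint, and move $k$ of them within $\mathcal I$.*

1. *If $k<\lfloor L/R\rfloor$, the population does not reach consensus.*
2. *If $L>2R$, $k$ is fixed and $N$ is large, the diameter stays at least $2R$ up to time $cN^2$, where $c>0$ does not depend on $N$.*

**Proof**: In the first case both endpoints remain occupied, so some gap has length at least $L/(k+1)\ge R$. The two sides of this gap do not interact and their convex hulls do not grow. The gap therefore never closes.

In the second case, let $A(t)<B(t)$ be the positions of the two unmoved groups. These are the extreme opinions. For almost every $t$, the function $F=\frac1N\sum_i(x_i)_+$ satisfies

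$$\dot F=\frac1{N^2}\sum_{x_j\le0<x_i}\phi(x_j-x_i).$$

While $A\le-R$ and $B\ge R$, only pairs of moved agents contribute, so $|\dot F|\le k^2R/N^2$. Initially $F\ge(\frac12-\frac kN)\frac L2$. If this period ends with $B=R$, then at that time $F\le(\frac12+\frac kN)R$. The period therefore lasts at least $cN^2$. The case $A=-R$ is symmetric. $\blacksquare$

### 3.4 Sparse lies

The liar cannot move an agent instantaneously, and may be much weaker than that agent's peers. Proposition 3.4 is flexible enough to allow for this.

Fix $b>0$. The derivative of $\phi$ at $0$ is the identity, so there is $u_0>0$ such that $\phi$ has a continuous local inverse $\phi^{-1}:\{|u|\le u_0\}\to\{|z|\le b/2\}$. On an agent at $x$ with $\operatorname{dist}(x,\partial\mathcal I)\ge b/2$, the liar can therefore exert any force $u$ with $|u|\le\rho u_0$, by telling the lie

$$y=x+\phi^{-1}(u/\rho).\tag{7}$$

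**Theorem 3.7.** *There is a constant $C$, depending only on $P$, $\mathcal I$ and $b$, with the following property. Suppose that $x^0$ is $h$-connected, that all opinions are at distance at least $b$ from $\partial\mathcal I$, and that $0<Ch\le\rho\le1$. Then the liar can bring the population to a consensus while lying to at most $2(q-1)$ agents, and only during the time interval $[0,Ch/\rho]$. In every other conversation the liar tells the truth.*

**Proof**: Choose parents as in Theorem 3.5 and set $\tau=6q^2h/(\rho u_0)$. For $C$ large we have $\tau\le\min\{Ch/\rho,\,1/\Lambda,\,b/(4R)\}$. For $s\in\Sigma$, put $s_1=0$ and

$$a_j=(2s_j-1)_+,\qquad\sigma_i=\min\big\{1,\ 2\max\{s_j:\ j=i\text{ or }\pi(j)=i\}\big\}.$$

At most $2(q-1)$ of the $\sigma_i$ are positive. Moreover, $a_j>0$ implies $\sigma_j=\sigma_{\pi(j)}=1$.

We prescribe the trajectories on $[0,\tau]$ in terms of auxiliary points $z_i$:

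$$x_1=z_1,\qquad x_j=\Big(1-\frac{a_jt}{\tau}\Big)z_j+\frac{a_jt}{\tau}\,x_{\pi(j)},$$

$$\dot z_i=v(t,z_i)+\rho(1-\sigma_i)\,\phi(x_d-z_i),\qquad z_i(0)=x_i^0,$$

where $v(t,z)=\sum_l m_l\phi(x_l(t)-z)$. This is a Lipschitz system for $z$, and its solution is continuous in $s$. Since $|\dot z_i|\le2R$, all the $z_i$ stay at distance at least $b/2$ from $\partial\mathcal I$. By convexity, so do the $x_i$. If $s_j=1$, then $x_j(\tau)=x_{\pi(j)}(\tau)$. Thus Proposition 3.4 applies to $s\mapsto x(\tau)$, and it remains to realise these trajectories by lies.

If $a_i=0$, then $x_i=z_i$, and we need $\phi(y_i-x_i)=(1-\sigma_i)\phi(x_d-x_i)$. The intermediate value theorem gives a solution on the segment from $x_i$ to $x_d$, and we take the one closest to $x_d$. It is the truth when $\sigma_i=0$.

If $a_j>0$, follow the chain $j_0=j,\ j_1=\pi(j_0),\dots$ up to the first index $j_k$ with $a_{j_k}=0$. Then $k\le q-1$, and $\sigma=1$ along the whole chain. The points $z_{j_0},\dots,z_{j_k}$ follow the same $\Lambda$-Lipschitz field, so they stay within $H=3qh$ of each other. By induction along the chain, $x_j=\sum_l\lambda_l(t)z_{j_l}$ is a convex combination with $\sum_l|\dot\lambda_l|\le2k/\tau$. Since $\sum_l\dot\lambda_l=0$,

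$$|\dot x_j-v(t,x_j)|\le\sum_l\lambda_l|v(t,z_{j_l})-v(t,x_j)|+\sum_l|\dot\lambda_l||z_{j_l}-z_j|\le\frac{2qH}{\tau}=\rho u_0.$$

The required force is therefore supplied by (7). $\blacksquare$

**Remark 3.1.** Suppose that $N$ equally weighted opinions are sampled independently and uniformly from a compact subinterval of $(-1,1)$. Then $h=O(\log N/N)$ with probability tending to one, so the weight of $O(\log N)$ ordinary agents is enough. For fixed $\rho$, the penalties $\frac1N\sum_i\int|y_i-x_d|\,dt$ and $\frac1N\sum_i\int|y_i-x_d|^2dt$ of [1] are both $O(\log N/N^2)$.

## 4 Kinetic model

The consensus in Theorem 3.7 may form out of range of $x_d$, because a chain of mergers can carry the liar's listeners away. We now show how to avoid this in one dimension.

Let $\mathcal I=[-1,1]$, $x_d\in(-1,1)$ and $\rho\in(0,1]$. We label agents by their initial opinion $\xi\in\operatorname{supp}f_0$. A *strategy* is a measurable function $y(t,\xi)\in\mathcal I$, and opinions evolve by

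$$\partial_tX(t,\xi)=\int\phi\big(X(t,\xi')-X(t,\xi)\big)f_0(d\xi')+\rho\,\phi\big(y(t,\xi)-X(t,\xi)\big),\qquad X(0,\xi)=\xi.\tag{8}$$

The opinion distribution is the push-forward $f_t=X(t,\cdot)_\#f_0$. This is the characteristic form of the Fokker-Planck equation in [1, Section 5.2] without diffusion, with lies addressed to individuals as in (1). The *lying time* is the measure of the set of times at which $y(t,\cdot)\not\equiv x_d$.

**Theorem 4.1.** *Suppose that the support of $f_0$ is an interval and that the truthful dynamics satisfy*

$$\liminf_{t\to\infty}\ \operatorname{dist}(x_d,\operatorname{supp}S_tf_0)=0.\tag{9}$$

*Then for every $\varepsilon>0$ there is a strategy with lying time at most $\varepsilon$ under which the whole population reaches consensus at $x_d$. The lies are confined to finitely many time intervals.*

*The same strategy, $y_i(t)=y(t,x_i^0)$, gives consensus at $x_d$ in (1) whenever all $x_i^0$ lie in $\operatorname{supp}f_0$ and $\sum_im_i\delta_{x_i^0}$ is weakly close enough to $f_0$.*

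Condition (9) holds as soon as the truth convinces one agent. For example, it holds for all $R$ and $\rho$ when $f_0$ is symmetric about $x_d$.

### 4.1 Short bursts of lies

Fix $b>0$, take $u_0$ as in (7), and set $c_1=\min\{b/2,\ \rho u_0/(1+2\Lambda)\}$.

**Proposition 4.2.** *Let the support of $f$ be an interval in $[-1+b,1-b]$, and let $0<\tau\le1$.*

1. *If $\Theta$ is continuous on $\operatorname{supp}S^0_\tau f$ and $|\Theta(x)-x|\le c_1\tau$, the liar can steer $f$ to $\Theta_\#S_\tau^0f$ in time $\tau$. We call this a* burst. *The new support is again an interval.*
2. *The map $\Theta$ can be chosen so that the truthful dynamics reach consensus after the burst.*

**Proof**: Let $Z(t,x)$ be the flow map of $S_t^0f$, and prescribe

$$X(t,x)=Z(t,x)+\frac t\tau\big(\Theta(Z(\tau,x))-Z(\tau,x)\big).$$

These opinions stay at distance at least $b/2$ from $\pm1$. The force needed in (8) is at most $c_1+2\Lambda c_1\tau\le\rho u_0$, so (7) provides it. The new support is a continuous image of an interval.

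For the second part, let $g=S_\tau^0f$. We may assume that $g$ is not a Dirac mass. Partition its support into intervals $J_i$ of a common length $h\le c_1\tau/(q+1)$, and put $m_i=g(J_i)>0$. Apply Theorem 3.5 to the midpoints, with these weights, and let $x_i$ be the resulting opinions. Flow maps in one dimension are increasing. Hence the truthful flow generated by $\sum_im_i\delta_{x_i}$ maps $J=[\min_i x_i,\max_i x_i]$ to an interval of length less than $\delta_0$ at time $T$.

Consider the step function equal to $x_i$ on $J_i$. Interpolating linearly on shrinking intervals beside its jumps gives continuous maps $\Theta_k$ which converge to it pointwise, take values in $J$, and satisfy $|\Theta_k(x)-x|\le(q+1)h$. Then $(\Theta_k)_\#g\to\sum_im_i\delta_{x_i}$ weakly. For large $k$, the flow generated by $(\Theta_k)_\#g$ also maps $J$ to an interval of length less than $\delta_0$ at time $T$. Proposition 3.2 completes the proof. $\blacksquare$

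### 4.2 Consensus at the goal opinion

Let $\mathcal E=\{f:D(f)=0\}$. This set is weakly compact. Its elements are finite sums of atoms at mutual distances at least $R$, each located at $x_d$ or at distance at least $R$ from it. They are stationary for both $S_t$ and $S_t^0$. Every weak limit point of a truthful solution lies in $\mathcal E$, because $V$ is constant along the orbit of such a point.

We also need a more general form of the decay of $V$. If $\psi\in C^1$ is convex and $\psi'(x_d)=0$, truthful solutions satisfy

$$\frac{d}{dt}\int\psi\,df_t=-\frac12\iint\big(\psi'(x')-\psi'(x)\big)\phi(x'-x)\,df_t\,df_t+\rho\int\psi'(x)\phi(x_d-x)\,df_t\le0.\tag{10}$$

The idea is to choose the best equilibrium that can be approached at vanishing cost while keeping a cluster at $x_d$, and to show that it has no other cluster.

**Proof of Theorem 4.1**: If $f_0$ is a Dirac mass, (9) shows that no lie is needed. Otherwise, an extreme agent at $\pm1$ moves strictly inward. After telling the truth for one unit of time, we may therefore assume that $\operatorname{supp}f_0\cup\{x_d\}\subset[-1+2b,1-2b]$ for some $b>0$. The endpoints of the convex hull of $\operatorname{supp}f_t\cup\{x_d\}$ move outward only during lies, and at speed at most $R$. We shall use lying times below $b/R$, so Proposition 4.2 is always available.

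Call a state *$\varepsilon$-reachable* if it is obtained from $f_0$ by finitely many truthful phases and bursts, the bursts having total length at most $\varepsilon$. Its support is an interval. Let $\mathcal R_\varepsilon$ be the weak closure of these states, and let $\mathcal R=\bigcap_{\varepsilon>0}\mathcal R_\varepsilon$. These sets are compact and forward invariant under $S_t$.

*Step 1: some element of $\mathcal E\cap\mathcal R$ has an atom at $x_d$.* All limit points of $S_tf_0$ lie in $\mathcal E\cap\mathcal R$. Suppose that none has an atom at $x_d$, so that all are supported in $\{|x-x_d|\ge R\}$. Since $\phi(R)=\phi'(R)=0$ and $\phi'(0)=1$, there is $\gamma\in(0,R)$ with

$$\sup_{|z|\ge R-\gamma}|\phi(z)|<\rho\,\phi(\gamma).$$

For all large $t$, the velocity then points into $[x_d-\gamma,x_d+\gamma]$ at both endpoints. The mass of this interval is eventually non-decreasing, and by (9) it is eventually positive. Every limit point thus gives it positive mass, a contradiction.

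It follows that, for some $M>0$, the compact set

$$\mathcal S=\{e\in\mathcal E\cap\mathcal R:\ e(\{x_d\})\ge M\}$$

is non-empty. Let $e$ minimise $V$ on $\mathcal S$.

*Step 2: no two atoms of $e$ are at distance exactly $R$.* Suppose that $c$ and $c+R$ are atoms. Since $x_d$ is an atom, it does not lie strictly between them, and by reflection we may assume $x_d\le c$. For small $\tau>0$, take a continuous map $\Theta$ with $|\Theta(x)-x|\le c_1\tau$ which moves $c+R$ to $c+R-c_1\tau$ and fixes the other atoms. Applying this burst to reachable states converging to $e$ shows that $\Theta_\#e\in\mathcal R_{2\tau}$.

Under the truthful dynamics from $\Theta_\#e$, these two atoms stay in $[c,c+R-c_1\tau]$ and all the others are stationary. In the limit the two merge, at $x_d$ if $c=x_d$ and at their centre of mass otherwise. The limit lies in $\mathcal E\cap\mathcal R_{2\tau}$. Letting $\tau\to0$ gives an element of $\mathcal S$ in which two atoms of $e$ have been merged in this way. It has a strictly smaller value of $V$, a contradiction.

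*Step 3: $e=\delta_{x_d}$.* Suppose that $e=\sum_iM_i\delta_{a_i}$ has at least two atoms, with $a_0=x_d$. By Step 2, there is $\gamma\in(0,r_1)$ such that their mutual distances are at least $R+2\gamma$.

A burst of length $\tau$ moves opinions by at most $2R\tau$. Hence Proposition 4.2(2) gives $\varepsilon_k$-reachable states $g_k\to e$, with $\varepsilon_k\to0$, from which the truthful dynamics reach consensus. Choose $\eta_k\to0$ such that $g_k([a_i-\eta_k,a_i+\eta_k])\to M_i$ for each $i$. We call the agents starting in this interval the *$i$-th core*. The remaining agents have total mass $\theta_k\to0$.

Let $t_k$ be the first time at which an agent of some core $i$ is at distance $\gamma$ from $a_i$. It is finite, because consensus is reached. Until then, different cores do not interact, and only core $0$ hears the liar. By (3) and Proposition 3.1, two agents $x,x'$ of core $i$ satisfy

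$$\frac{d}{dt}\log|x-x'|\le-\frac34\big(M_i+o(1)\big)+\Lambda\theta_k\le0$$

for large $k$. Every core therefore has diameter at most $2\eta_k$ at time $t_k$. Moreover, whenever the rightmost agent $\beta$ of core $0$ lies to the right of $x_d$,

$$\dot\beta\le R\theta_k-\rho P(\gamma)(\beta-x_d).$$

The leftmost agent satisfies the symmetric bound, so core $0$ stays within $o(1)$ of $x_d$.

Along a subsequence, $S_{t_k}g_k\to e'=\sum_iM_i\delta_{a_i'}$, where $a_0'=x_d$ and $\max_i|a_i'-a_i|=\gamma$. Thus $e'\in\mathcal S$ and $e'\ne e$. By (10), we have $\int\psi\,de'\le\int\psi\,de$ for every $\psi$ allowed there. In particular $V(e')\le V(e)$, and minimality forces equality.

Now take $\psi(x)=(x-x_d)^2\pm\zeta(x)$, where $\zeta\in C^2$ vanishes near $x_d$ and $|\zeta''|\le2$. We find that $\int\zeta\,de'=\int\zeta\,de$ for every such $\zeta$. Hence $e'=e$, a contradiction.

*Step 4: conclusion.* Since $\delta_{x_d}\in\mathcal R$, there is an $(\varepsilon/2)$-reachable state with $V<R^2$. Apply Proposition 4.2(2) with $\tau\le\varepsilon/2$ so small that $V<R^2$ still holds after the burst. The truthful dynamics then reach consensus at distance less than $R$ from $x_d$. By Proposition 3.2, the consensus point is $x_d$.

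For the last assertion, choose a time $T'$ after the last lie at which all opinions are within $\delta_0/4$ of $x_d$. The error $E(t)=\max_i|x_i(t)-X(t,x_i^0)|$ satisfies

$$\dot E\le3\Lambda E+\sup_{x\in\mathcal I}\Big|\int\phi(X(t,\xi)-x)\Big(\sum_im_i\delta_{x_i^0}-f_0\Big)(d\xi)\Big|.$$

Since $X$ is continuous, the last term tends to zero uniformly on $[0,T']$ as the empirical measure tends to $f_0$. Once $E(T')\le\delta_0/4$, Proposition 3.2 gives consensus at $x_d$. $\blacksquare$

**Remark 4.1.** Some condition like (9) is necessary. Suppose that $\operatorname{dist}(x_d,\operatorname{supp}S_tf_0)>R$ at some time $t$. A lying time $\varepsilon$ changes the opinions at that time by $O(\varepsilon)$. Afterwards, while $x_d$ is out of range, the nearest opinion can approach it only during lies, at speed at most $R$. Consensus at $x_d$ is therefore impossible for small $\varepsilon$.

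**Remark 4.2.** Consider the infinite-horizon version of the classic cost in [1],

$$\frac12\int_0^\infty\!\!\int\big(|X-x_d|^2+\nu|y-x_d|^2\big)\,f_0(d\xi)\,dt.$$

Our strategies converge exponentially after the last lie, by the proof of Proposition 3.2. The first term is therefore finite, and the second is at most $2\nu\varepsilon$. Under the assumptions of Theorem 4.1, the optimal cost is thus $o(\nu)$ as $\nu\to\infty$.

## 5 The effect of public lies

Suppose now that $K$ liars share the weight $\rho$, and that each shows a single opinion $y_k(t)$ to the whole population, as proposed in [1, Section 7]. The last term of (8) becomes $\frac\rho K\sum_k\phi(y_k(t)-X)$. The lying time is the measure of the set of times at which some $y_k$ differs from $x_d$.

We assume in addition that $R\le1$ and that $\phi'<0$ on $(R_0,R)$ for some $R_0\in(0,R)$. The latter holds, for instance, when $P$ is a polynomial immediately to the left of $R$.

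**Theorem 5.1.** *Under these assumptions, let $\rho\in(0,1]$, $(R+R_0)/2<a<R$, $x_d=a$ and*

$$f_0=\frac{1-\theta}{2}(\delta_{-a}+\delta_a)+\theta\,\mathrm{Unif}[-a,a].$$

*There are $\theta_0,\tau_0>0$, independent of $K$, such that the following holds for $0<\theta\le\theta_0$. The measure $f_0$ satisfies the assumptions of Theorem 4.1, but no public strategy with lying time at most $\tau_0$ leads to consensus.*

**Proof**: Under public lies all agents follow one velocity field $v(t,x)$, which is $C^1$ in $x$ with $|\partial_xv|\le2\Lambda$. Let $A(t)<B(t)$ be the positions of the two atoms. Fix a small $\gamma>0$ with $2a-2\gamma\ge R$, and let $\theta_0\le\gamma$ and $\tau_0\le1$. We work up to the first time at which $\max(|A+a|,|B-a|)=\gamma$, and show that this time is infinite.

The relative position $z=(x-A)/(B-A)\in[0,1]$ obeys $\dot z=w(t,z)$, where

$$w(t,z)=\frac{v(t,A+z(B-A))-(1-z)v(t,A)-z\,v(t,B)}{B-A}.$$

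This field vanishes at $0$ and $1$, and $|\partial_zw|\le4\Lambda$. At truthful times, $w$ tends in $C^1$, uniformly as $\gamma\to0$, to

$$w_*(z)=\frac{v_*(-a+2az)}{2a},\qquad v_*(x)=-\tfrac12\phi(a+x)+\big(\tfrac12+\rho\big)\phi(a-x).$$

We have $v_*<0$ on $(-a,a-R]$ and $v_*>0$ on $[R-a,a)$. On $[a-R,R-a]$, the numbers $a\pm x$ lie in $(R_0,R]$ and are not both equal to $R$, so $v_*'>0$. Hence $w_*$ has exactly one zero $z_*$ in $(0,1)$, and $w_*'(z_*)>0$. Also $w_*'(0)<0$ and $w_*'(1)<0$.

For $\kappa\ge0$, define

$$U(z)=-\tfrac32\log\big(z(1-z)\big)+\kappa(z-z_*)^2\ge0,\qquad\mathcal L[w]=\partial_zw+wU'.$$

When $\kappa=0$, the function $\mathcal L[w_*]$ extends continuously to $[0,1]$. Its values at $0$, $z_*$ and $1$ are $-w_*'(0)/2$, $w_*'(z_*)$ and $-w_*'(1)/2$, which are all positive. The additional term $2\kappa(z-z_*)w_*(z)$ vanishes at these three points and is positive elsewhere. We can therefore fix $\kappa$ and $\lambda>0$ with $\mathcal L[w_*]\ge2\lambda$.

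Any $C^1$ function $u$ vanishing at $0$ and $1$ satisfies $|\mathcal L[u]|\le C\|u'\|_\infty$. Thus, for $\gamma$ small enough, $\mathcal L[w]\ge\lambda$ at truthful times and $\mathcal L[w]\ge-C$ at all times.

Let $g(t,z)$ be the normalised density of the non-atomic part, so that $g(0,\cdot)=1$. Along characteristics, $\frac{d}{dt}(\log g-U)=-\mathcal L[w]$. Since the lying time is at most one,

$$g(t,z)\le Ce^{-\lambda t}\big(z(1-z)\big)^{-3/2}.$$

Because $\phi(0)=\phi(B-A)=0$, a unit mass at $z$ exerts a force of at most $Cz(1-z)$ on either atom. The function $(z(1-z))^{-1/2}$ is integrable, so the non-atomic part exerts a total force of at most $C\theta e^{-\lambda t}$.

The two atoms do not interact. The truth does not reach $A$, and it only brings $B$ closer to $a$. Consequently,

$$\max(|A+a|,|B-a|)\le C\theta_0/\lambda+R\tau_0\le\gamma/2$$

for small $\theta_0$ and $\tau_0$. The bound therefore holds for all time, and there is no consensus.

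In particular, under the truthful dynamics the right atom stays within $\gamma<R$ of $x_d$. All limit points lie in $\mathcal E$, so it converges to $x_d$. This proves (9). $\blacksquare$

The proof shows why privacy matters. Brief public lies change the opinion density by only a bounded factor, so the region between the clusters still empties exponentially fast. Brief private lies can concentrate a small mass as sharply as the liar wishes.

## 6 Conclusion

For smooth bounded confidence kernels, the number of initial opinions that must be changed to obtain consensus is bounded in terms of the opinion space alone. On an interval the worst case is exactly $\lfloor L/R\rfloor$. In the one-dimensional kinetic model with connected support, a liar whose true opinion would convince one agent can convince everyone while lying for an arbitrarily short time. This can fail for any number of liars who speak in public.

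The saving has a price. The strategies come from fixed point and compactness arguments, so we give no efficient way to compute them. They rely on accurate knowledge of the population, and consensus may be slow, as Proposition 3.6 shows.

Several cases remain open. Estimate (4) fails for the indicator kernel, which we do not cover, and we have not treated diffusion. Theorem 3.7 requires $\rho\ge Ch$, which in general excludes a single liar of weight $1/N$. We also do not know whether $q-1$ is optimal in higher dimensions, or whether Theorem 4.1 holds there.
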